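\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\rp}{\mathrm{p}}

\title{Minimax Sample Complexity for Turn-based Stochastic Game\\ via Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui and Yang showed that planning in a randomly perturbed empirical model solves a turn-based stochastic game (TBSG) with the minimax number of samples, for the full range of accuracy. We give a short proof of their theorem. Its only concentration tool is Markov's inequality, and it uses no variance bound, absorbing game, cover or suboptimality gap. The statistical dependence is removed by comparing two fixed points, and the cubic dependence on the horizon comes from the substitution $W=e^{\lambda V}-1$. The proof gives the sample size $O(|\cS||\cA|(1-\gamma)^{-3}\epsilon^{-2}\log(|\cS||\cA|/\delta))$, with or without the perturbation.
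\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning, several players learn to act in a shared environment whose dynamics they do not know. A basic model is the two-player zero-sum turn-based stochastic game (TBSG) \citep{shapley1953}. It extends the Markov decision process (MDP) by assigning each state to either a maximizing or a minimizing player. A learned strategy has to perform well against the opponent's best response, which itself depends on the data.

When a simulator is available, the natural method is the plug-in solver approach: estimate each transition distribution by its sample frequencies and solve the resulting game. \citet[Theorem 2]{cui2020} proved that, after a small random perturbation of the rewards, this method finds an $\epsilon$-approximate Nash equilibrium strategy with probability $1-\delta$ as soon as
\begin{equation}\label{eq:cy}
N\geq\frac{C|\cS||\cA|}{(1-\gamma)^3\epsilon^2}\log\frac{|\cS||\cA|}{(1-\gamma)\delta\epsilon},\qquad \epsilon\in(0,(1-\gamma)^{-1}].
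\end{equation}
Here $N$ is the number of samples, $\cS$ and $\cA$ are the state and action spaces, $\gamma$ is the discount factor and $C$ is an absolute constant.

Two difficulties have to be overcome. The first is that the empirical solution depends on the samples whose error we want to bound. Cui and Yang treat this with a family of absorbing games, a grid on its parameter, and a suboptimality gap created by the perturbation. The second is that adding up the one-step errors naively gives $(1-\gamma)^{-4}$. They treat this with Bernstein's inequality and a recursive expansion in variances due to \citet{li2020}.

In this work, both difficulties are resolved by leaving the Chernoff bound in its original form. For a fixed vector $V$, it says that with probability at least $1-e^{-n\eta}$, the average of $V$ over $n$ samples from $P(s,a)$ is at most
\[
U(V)=\lambda^{-1}\big(\log (P(s,a)e^{\lambda V})+\eta\big).
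\]
The function $U$ is monotone and commutes with adding constants, so it can replace one row of the empirical Bellman operator. The new fixed point is independent of the samples in that row, and comparing it with the old one settles the first difficulty (Lemma~\ref{lem:row}). Exponentiating the resulting inequality makes it linear in $e^{\lambda V}-1$, which settles the second (Lemma~\ref{lem:exp}).

The closest work, and the simplest earlier analysis that we know, is that of \citet{zurek2026} for MDP. They need neither a perturbation nor a cover, and they obtain the sharp factor $\log(|\cS||\cA|/\delta)$. The idea that monotonicity can replace the cover is theirs, and Lemma~\ref{lem:row} is a variant of it. Their proof rests on two Bernstein-type inequalities, one for the true optimal value with the empirical variance and one for the empirical optimal value with the true variance. It handles the dependence by bracketing a scalar Bellman residual of absorbing MDPs between two endpoints, and it then has to convert the variance terms into a bound on the policy. Our proof concentrates only the empirical value, uses a single auxiliary fixed point for each inequality, and has no variance terms to convert. The last point is the main simplification: the whole variance analysis is replaced by the three displayed lines that prove Lemma~\ref{lem:exp}. Apart from Shapley's theorem, the argument is self-contained.

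\section{Preliminary}

\paragraph{Turn-based Stochastic Game}
A TBSG is a tuple $\cG=(\cS,\cA,P,r,\gamma)$ with $\cS$ and $\cA$ finite and $\gamma\in(0,1)$. The states are partitioned into $\cS_{\max}$, where player 1 moves, and $\cS_{\min}$, where player 2 moves. Action $a$ at state $s$ yields a known reward $r(s,a)$, normalized as usual to lie in $[0,1]$. The next state is drawn from the unknown probability row vector $P(s,a)$. We write $H=(1-\gamma)^{-1}$.

A strategy pair $\pi=(\mu,\nu)$ consists of maps $\mu:\cS_{\max}\to\cA$ and $\nu:\cS_{\min}\to\cA$. Let $r_\pi(s)=r(s,\pi(s))$, and let $P_\pi$ be the $|\cS|\times|\cS|$ matrix with rows $P(s,\pi(s))$. The value of $\pi$ is
\[
V^\pi=\sum_{t\geq0}\gamma^tP_\pi^tr_\pi=(I-\gamma P_\pi)^{-1}r_\pi\in[0,H]^{\cS}.
\]
The values against a best response are $V^{\mu,*}=\min_\nu V^{\mu,\nu}$ and $V^{*,\nu}=\max_\mu V^{\mu,\nu}$. A pair is a Nash equilibrium strategy if each component is a best response to the other. The Bellman operator is
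\begin{equation}\label{eq:T}
(TV)(s)=\begin{cases}\max_a\{r(s,a)+\gamma P(s,a)V\},&s\in\cS_{\max},\\ \min_a\{r(s,a)+\gamma P(s,a)V\},&s\in\cS_{\min}.\end{cases}
\end{equation}
We use the following classical facts \citep{shapley1953}. The operator $T$ has a unique fixed point $V^*$. The Nash equilibrium strategies are the pairs that attain the maxima and minima in $TV^*$, and they have value $V^*$. Finally, $V^{\mu,*}\leq V^*\leq V^{*,\nu}$ for all $\mu,\nu$.

Each value $V$ above has a Q-function $Q=r+\gamma PV$, written with the same superscript. Following \citet{cui2020}, $(\mu,\nu)$ is an \emph{$\epsilon$-approximate Nash equilibrium strategy} if
\[
\|Q^{\mu,*}-Q^*\|_\infty\leq\epsilon\qquad\text{and}\qquad\|Q^{*,\nu}-Q^*\|_\infty\leq\epsilon .
\]
Since $V^{\mu,*}\leq V^*\leq V^{*,\nu}$, both norms are at most the duality gap
\[
D(\mu,\nu)=\|V^{*,\nu}-V^{\mu,*}\|_\infty,
\]
which is the quantity we will bound.

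\paragraph{Generative Model Oracle and Plug-in Solver Approach}
On input $(s,a)$, a generative model returns a fresh independent sample from $P(s,a)$. Algorithm~\ref{alg} is the algorithm of \citet{cui2020}. They prove their theorem with $\xi=(1-\gamma)\epsilon/2$, and $\xi=0$ gives the unperturbed method. Hats mark objects of the empirical game $\widehat\cG=(\cS,\cA,\hP,r,\gamma)$, such as $\hT$, $\hV^*$ and $\widehat\pi^*=(\widehat\mu^*,\widehat\nu^*)$. The subscript $\rp$ means that $r$ is replaced by $r_\rp$.

\begin{algorithm}[ht]
\KwIn{A sample size $N=n|\cS||\cA|$ and a perturbation level $\xi\geq0$.}
\For{$(s,a)\in\cS\times\cA$}{
Draw $n$ samples from $P(s,a)$ and let $\hP(s,a)$ be their empirical distribution\;
Draw $\zeta(s,a)$ uniformly from $[0,\xi]$, independently of everything else\;
}
\KwOut{Any Nash equilibrium strategy $\widehat\pi_\rp^*$ of $\widehat\cG_\rp=(\cS,\cA,\hP,r_\rp,\gamma)$, where $r_\rp=r+\zeta$.}
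\caption{Plug-in solver approach}\label{alg}
\end{algorithm}

\paragraph{Suboptimality Gap}
The game has suboptimality gap $\Delta>0$ if it has a Nash equilibrium strategy $\pi^*$ such that $|Q^*(s,a)-V^*(s)|\geq\Delta$ whenever $a\neq\pi^*(s)$. This notion appears only in Theorem~\ref{th:gap}.

\paragraph{Notations}
Inequalities, products, powers, exponentials and logarithms of vectors are taken entrywise, and $\one$ is the all-ones vector. A map $F$ is monotone if $V\leq V'$ implies $FV\leq FV'$.

\section{Technical Lemmas}

This section contains three lemmas that do not involve the interaction between the players. All proofs are given in the appendix. The first lemma is the standard comparison principle of discounted dynamic programming \citep{blackwell1965}.

\begin{lemma}\label{lem:cmp}
Let $F:\mathbb{R}^\cS\to\mathbb{R}^\cS$ be monotone, with $F(V+c\one)=FV+\gamma c\one$ for all $V$ and all $c\in\mathbb{R}$. Then $F$ has a unique fixed point $V_F$, and $FV\leq V$ implies $V_F\leq V$.
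\end{lemma}

The second lemma is the Chernoff bound, with the moment generating function left unestimated.

\begin{definition}[Exponential upper bound]
For fixed $\lambda,\eta>0$ and $V\in\mathbb{R}^\cS$, let
\[
U_{s,a}(V)=\frac{\log\big(P(s,a)e^{\lambda V}\big)+\eta}{\lambda}.
\]
\end{definition}

\begin{lemma}\label{lem:markov}
For any $(s,a)$ and any fixed $V\in\mathbb{R}^\cS$, with probability at least $1-e^{-n\eta}$ we have $\hP(s,a)V\leq U_{s,a}(V)$.
\end{lemma}

The third lemma takes the place of the variance analysis. It is deterministic, so it may be applied to a strategy pair and a vector that depend on the data.

\begin{lemma}\label{lem:exp}
Let $\lambda,\eta>0$. If a strategy pair $\pi$ and a vector $V\in[0,H]^\cS$ satisfy
\begin{equation}\label{eq:sub}
\lambda V\leq\lambda r_\pi+\gamma\log\big(P_\pi e^{\lambda V}\big)+\eta\one,
\end{equation}
then
\[
V\leq V^\pi+\Big(\lambda H^2+\frac{H\eta}{\lambda}\Big)\one.
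\]
\end{lemma}

To see where the gain comes from, note that replacing $\lambda^{-1}\log(P_\pi e^{\lambda V})$ by $P_\pi V$ can cost order $\lambda H^2$ in one step. Adding this worst case over the horizon would give $\lambda H^3$. The proof instead shows that $W=e^{\lambda V}-\one$ satisfies a linear Bellman inequality whose rewards are inflated by a factor of at most $e^{\lambda H}$. The cost $\lambda H^2$ is then paid only once, and the choice $\lambda=\sqrt{\eta/H}$ gives the error $2\sqrt{H^3\eta}$.

\section{Problem-independent Upper Bound}

We want to apply Lemma~\ref{lem:exp} to the empirical value $\hV^*$. This vector depends on $\hP(s,a)$, so Lemma~\ref{lem:markov} does not cover it. We first show that the conclusion of Lemma~\ref{lem:markov} holds for $\hV^*$ anyway, with the same probability.

\subsection{Row Replacement Technique}

\begin{definition}[Row replacement]\label{def:row}
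Fix $(s,a)$. The operator $\tT$ is obtained from the empirical Bellman operator $\hT$ by replacing the single term $\hP(s,a)V$ with $U_{s,a}(V)$.
\end{definition}

The operator $\tT$ is used only in the analysis. Its fixed point $\tV$ does not involve the samples from $(s,a)$, so Lemma~\ref{lem:markov} applies to $\tV$. If the inequality $\hP(s,a)V\leq U_{s,a}(V)$ held at $\tV$ and failed at $\hV^*$, Lemma~\ref{lem:cmp} would place each of these two vectors below the other. They would then be equal, which is impossible.

\begin{lemma}\label{lem:row}
For any $(s,a)$, with probability at least $1-e^{-n\eta}$ we have $\hP(s,a)\hV^*\leq U_{s,a}(\hV^*)$.
\end{lemma}

\subsection{Minimax Sample Complexity}

Once Lemma~\ref{lem:row} holds at every state-action pair, $\hV^*$ satisfies \eqref{eq:sub} for $\pi=(\widehat\mu^*,\nu)$ and \emph{every} $\nu$. Thus we never need to identify the best response to $\widehat\mu^*$, or to show that $\widehat\mu^*$ is stable. The other player is handled by symmetry.

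\begin{theorem}\label{th:plain}
Let $n\geq1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every Nash equilibrium strategy $\widehat\pi^*$ of $\widehat\cG$ satisfies
\[
D(\widehat\pi^*)\leq4\sqrt{\frac{\log(2|\cS||\cA|/\delta)}{(1-\gamma)^3n}}.
\]
\end{theorem}

The perturbation plays no role in this argument. To cover the perturbed algorithm, we condition on $\zeta$ and obtain the main theorem of \citet{cui2020} with a smaller logarithmic factor.

\begin{theorem}\label{th:main}
Let $\epsilon\in(0,(1-\gamma)^{-1}]$, $\delta\in(0,1)$ and $0\leq\xi\leq(1-\gamma)\epsilon/2$. If
\begin{equation}\label{eq:N}
N\geq\frac{144\,|\cS||\cA|}{(1-\gamma)^3\epsilon^2}\log\frac{2|\cS||\cA|}{\delta},
\end{equation}
then with probability at least $1-\delta$ the output of Algorithm~\ref{alg} satisfies $D(\widehat\pi_\rp^*)\leq\epsilon$, and hence is an $\epsilon$-approximate Nash equilibrium strategy in $\cG$. In particular, this conclusion holds under \eqref{eq:cy} with $C=288$.
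\end{theorem}

Their problem-dependent bounds \citep[Theorems 1 and 3]{cui2020} follow by taking $\epsilon=\Delta/2$.

\begin{theorem}\label{th:gap}
Suppose that $\cG$ has suboptimality gap $\Delta\in(0,(1-\gamma)^{-1}]$ and that the hypotheses of Theorem~\ref{th:main} hold with $\epsilon=\Delta/2$. Then $\widehat\pi_\rp^*=\pi^*$ with probability at least $1-\delta$.
\end{theorem}

\section{Related Literature}

\paragraph{TBSG}
\citet{sidford2020} reached the minimax rate for TBSG with a generative model, up to logarithmic factors, for $\epsilon\leq1$. \citet{cui2020} extended it to the full range. For simultaneous-move games, \citet{zhang2020} analyze the plug-in solver approach with absorbing games, and \citet{yan2022} combine a leave-one-out analysis with a self-bounding argument in the offline setting.

\paragraph{Generative Model}
For MDP, \citet{azar2013} obtained the factor $(1-\gamma)^{-3}$ from Bernstein's inequality and a Bellman equation for the variance. \citet{agarwal2020} introduced the absorbing MDP and covered $\epsilon\leq(1-\gamma)^{-1/2}$. Our use of an auxiliary model that omits part of the data comes from their work. \citet{li2020} covered the full range using reward perturbation, and \citet{zurek2024} did so without it. \citet{zurek2026} then proved the error bound $37\sqrt{H^3\log(16|\cS||\cA|/\delta)/n}$, together with a matching lower bound for nonadaptive sampling. So when $\cS_{\min}$ is empty, the rate in Theorem~\ref{th:plain} is already known. Their analysis also yields span-dependent and average-reward bounds, which we do not pursue.

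\paragraph{Exponential and Monotone Bellman Operators}
The function $\lambda^{-1}\log(P(s,a)e^{\lambda V})$ and the passage to exponentiated values are classical in risk-sensitive control \citep{howard1972}. \citet{mortensen2025} study the sample complexity of the corresponding discounted objective. Our objective is risk-neutral, and the exponential serves only as a proof device. Confidence bounds that preserve the monotonicity of the Bellman update were used by \citet{zhangji2020} in online learning. Comparing two operators that differ in one choice is also the basic step in the analysis of strategy iteration \citep{hansen2013}.

\section{Conclusion}

We have given a short proof that the plug-in solver approach attains the minimax sample complexity of TBSG for the full range of $\epsilon$. The Chernoff bound is monotone in the value vector, so it transfers to the empirical value at no cost. After an exponential substitution it can be summed over the horizon directly, and no variance has to be estimated.

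\appendix

\section{Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cmp}]
Applying $F$ to $V'-c\one\leq V\leq V'+c\one$ with $c=\|V-V'\|_\infty$ shows that $F$ is a $\gamma$-contraction. So it has a unique fixed point $V_F$, and $F^kV\to V_F$ for every $V$. If $FV\leq V$, then $V\geq FV\geq F^2V\geq\cdots$, and therefore $V\geq V_F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
Let $s_1,\dots,s_n$ be the samples from $(s,a)$. The variable $Z=e^{n\lambda\hP(s,a)V}=\prod_ie^{\lambda V(s_i)}$ has mean $(P(s,a)e^{\lambda V})^n$. The claimed inequality fails exactly when $Z>e^{n\eta}\,\mathbb{E}Z$. By Markov's inequality, this has probability at most $e^{-n\eta}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Set $W=e^{\lambda V}-\one$ and $b=\lambda r_\pi+\eta\one$, both nonnegative. We use, in turn, $1-x\leq e^{-x}$, the hypothesis \eqref{eq:sub}, and $(1+x)^\gamma\leq1+\gamma x$ for $x\geq0$:
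\[
(\one+W)(\one-b)\leq e^{\lambda V-b}\leq(\one+P_\pi W)^\gamma\leq\one+\gamma P_\pi W.
\]
Rearranging gives $(I-\gamma P_\pi)W\leq(\one+W)b\leq e^{\lambda H}b$. The matrix $(I-\gamma P_\pi)^{-1}$ has nonnegative entries, and it maps $r_\pi$ to $V^\pi$ and $\one$ to $H\one$. Hence
\[
\lambda V\leq W\leq e^{\lambda H}\big(\lambda V^\pi+H\eta\one\big).
\]
Dividing by $\lambda e^{\lambda H}$ and using $0\leq V\leq H\one$, we get
\[
V^\pi+\frac{H\eta}{\lambda}\one\geq e^{-\lambda H}V\geq(1-\lambda H)V\geq V-\lambda H^2\one.\qedhere
\]
\end{proof}

\section{Problem-independent Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:row}]
Like every row of $\hP$, the function $U_{s,a}$ is monotone and increases by $c$ when $c\one$ is added to its argument. So Lemma~\ref{lem:cmp} applies to $\hT$ and to the operator $\tT$ of Definition~\ref{def:row}. The fixed point $\tV$ of $\tT$ is determined by the samples from pairs other than $(s,a)$. Conditioning on those samples and applying Lemma~\ref{lem:markov}, with probability at least $1-e^{-n\eta}$ we have
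\begin{equation}\label{eq:good}
\hP(s,a)\tV\leq U_{s,a}(\tV).
\end{equation}
Suppose that \eqref{eq:good} holds and yet
\begin{equation}\label{eq:bad}
\hP(s,a)\hV^*>U_{s,a}(\hV^*).
\end{equation}
By \eqref{eq:good} we have $\hT\tV\leq\tT\tV=\tV$, so Lemma~\ref{lem:cmp} gives $\hV^*\leq\tV$. By \eqref{eq:bad} we have $\tT\hV^*\leq\hT\hV^*=\hV^*$, so Lemma~\ref{lem:cmp} gives $\tV\leq\hV^*$. Thus $\tV=\hV^*$, and \eqref{eq:bad} contradicts \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:plain}]
Take $\eta=\log(2|\cS||\cA|/\delta)/n$ and $\lambda=\sqrt{\eta/H}$. By a union bound, with probability at least $1-\delta/2$ the inequality of Lemma~\ref{lem:row} holds for all $(s,a)$. We work on this event.

Let $(\widehat\mu^*,\widehat\nu^*)$ be any Nash equilibrium strategy of $\widehat\cG$, let $\nu$ be any strategy of player 2, and put $\pi=(\widehat\mu^*,\nu)$. The equation $\hV^*=\hT\hV^*$ gives
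\[
\hV^*\leq r_\pi+\gamma\hP_\pi\hV^*,
\]
because $\widehat\mu^*$ attains the maximum on $\cS_{\max}$, while on $\cS_{\min}$ the minimum is at most the term chosen by $\nu$. Multiplying by $\lambda$ and inserting the inequality of Lemma~\ref{lem:row}, we obtain
\[
\lambda\hV^*\leq\lambda r_\pi+\gamma\log\big(P_\pi e^{\lambda\hV^*}\big)+\gamma\eta\one.
\]
As $\gamma\eta\leq\eta$ and $\hV^*\in[0,H]^\cS$, Lemma~\ref{lem:exp} yields $\hV^*\leq V^{\widehat\mu^*,\nu}+2\sqrt{H^3\eta}\,\one$. Minimizing over $\nu$,
\begin{equation}\label{eq:one}
\hV^*\leq V^{\widehat\mu^*,*}+2\sqrt{H^3\eta}\,\one.
\end{equation}

Now consider the game with the same transitions and samples, but with reward $\one-r$, in which player 2 maximizes and player 1 minimizes. Every true or empirical value $V$ becomes $H\one-V$, and the empirical Nash equilibrium strategies are unchanged. So \eqref{eq:one} for this game says that, with probability at least $1-\delta/2$, each of them satisfies
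\begin{equation}\label{eq:two}
V^{*,\widehat\nu^*}\leq\hV^*+2\sqrt{H^3\eta}\,\one.
\end{equation}
Adding \eqref{eq:one} and \eqref{eq:two} gives $0\leq V^{*,\widehat\nu^*}-V^{\widehat\mu^*,*}\leq4\sqrt{H^3\eta}\,\one$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Condition on $\zeta$, which is independent of the samples, and write $\widehat\pi_\rp^*=(\mu,\nu)$. Since $\xi\leq1/2$, the rewards $\frac23r_\rp$ lie in $[0,1]$. Rescaling the rewards does not change the equilibria. So Theorem~\ref{th:plain} and \eqref{eq:N} give, with probability at least $1-\delta$,
\[
V_\rp^{*,\nu}-V_\rp^{\mu,*}\leq6\sqrt{\frac{H^3\log(2|\cS||\cA|/\delta)}{n}}\,\one\leq\frac\epsilon2\one.
\]
Every strategy pair satisfies $V^\pi\leq V_\rp^\pi\leq V^\pi+\xi H\one$. Therefore
\[
0\leq V^{*,\nu}-V^{\mu,*}\leq V_\rp^{*,\nu}-V_\rp^{\mu,*}+\xi H\one\leq\epsilon\one.
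\]

For the last claim, if $|\cS||\cA|=1$ there is only one strategy pair and nothing to prove. Otherwise $|\cS||\cA|/\delta\geq2$, and since $(1-\gamma)\epsilon\leq1$,
\[
\log\frac{2|\cS||\cA|}{\delta}\leq2\log\frac{|\cS||\cA|}{\delta}\leq2\log\frac{|\cS||\cA|}{(1-\gamma)\delta\epsilon}.
\]
Hence \eqref{eq:cy} with $C=288$ implies \eqref{eq:N}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Write $\widehat\pi_\rp^*=(\mu,\nu)$. By Theorem~\ref{th:main}, $D(\mu,\nu)\leq\Delta/2$ with probability at least $1-\delta$. In that case, for $s\in\cS_{\max}$,
\[
V^*(s)\geq Q^*(s,\mu(s))\geq Q^{\mu,*}(s,\mu(s))=V^{\mu,*}(s)\geq V^*(s)-\Delta/2,
\]
and for $s\in\cS_{\min}$,
\[
V^*(s)\leq Q^*(s,\nu(s))\leq Q^{*,\nu}(s,\nu(s))=V^{*,\nu}(s)\leq V^*(s)+\Delta/2.
\]
The definition of the suboptimality gap now forces $\widehat\pi_\rp^*(s)=\pi^*(s)$ at every state.
\end{proof}

\end{document}
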